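# Maximal Inequalities via Penalized Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof, without chaining, of Pollard's (1989) maximal inequalities for empirical processes indexed by manageable classes of functions. As in the original, the observations are independent and identically distributed, and suprema are taken to be measurable. The proof selects the subset of a finite index set that maximizes the norm of the maximum of the process, less a penalty on the size of the subset. One comparison shows that the selected subset cannot be much larger than its own net, and integration over the price in the penalty then gives the entropy integral. The only probabilistic tools are symmetrization and the elementary bound for the maximum of finitely many sub-Gaussian variables. Both are proved here.

*Key words and phrases:* Empirical process, maximal inequality, manageable class, capacity, penalization, symmetrization.

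## 1. INTRODUCTION

The main theorem of Pollard (1989), his Theorem 4.2, bounds the first two moments of the supremum of an empirical process. It applies to classes of functions whose capacities satisfy an integrability condition, uniformly over finitely supported measures. The bound improves when the class has a small empirical radius, which makes it useful for controlling remainder terms in asymptotic expansions.

The usual proofs introduce random signs and then use chaining. One constructs nets at a geometric sequence of scales, links each net to the previous one, adds the bounds for the links, and compares the resulting series with an integral. This paper keeps the signs and replaces all of the chaining by a finite maximization problem. The argument looks at one scale at a time, and the variable of integration in the final bound is just the price charged in that problem.

Section 2 contains the new step. Section 3 deduces the theorem in its full form, with an explicit bounding function. Section 4 derives the consequence for shrinking classes that is needed in applications. Section 5 compares the proof with earlier ones and identifies the borrowed ideas.

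I keep Pollard's notation: $\mathbb{P}X$ is an expectation, $Qf$ is an integral, and a set is identified with its indicator function. In addition, $\|X\|_p=(\mathbb{P}|X|^p)^{1/p}$, and $\#S$ is the cardinality of $S$. I also keep his convention that the suprema over classes of functions appearing in the argument are measurable. For countable classes this is automatic.

## 2. MAXIMAL INEQUALITIES FOR SUB-GAUSSIAN PROCESSES

Call a random variable $X$ *sub-Gaussian with scale* $r$ if $\mathbb{P}e^{sX}\le e^{s^2r^2/2}$ for all real $s$. If $r>0$ and $W$ is an independent $N(0,1)$ variable, integration in the two possible orders gives

$$
\mathbb{P}\exp(X^2/4r^2)=\mathbb{P}\exp\big(WX/(\sqrt2\,r)\big)\le \mathbb{P}\exp(W^2/4)=\sqrt2 .
$$

For $k\ge2$ such variables, with any joint distribution, Jensen's inequality therefore gives $\exp(\mathbb{P}\max_i X_i^2/4r^2)\le\sqrt2\,k\le k^{3/2}$. That is,

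$$
\Big\|\max_{i\le k}|X_i|\Big\|_2\le c\,r\,(\log k)^{1/2},\qquad c=\sqrt6 . \tag{1}
$$

Now let $(T,\rho)$ be a finite pseudometric space. Let $Z$ be a process on $T$ such that each increment $Z(s)-Z(t)$ is sub-Gaussian with scale $\rho(s,t)$. Fix $t_0$ in $T$ and put $\delta=\max_t\rho(t,t_0)$. Write $D(r,T,\rho)$ for the largest size of a subset of $T$ whose points are pairwise more than $r$ apart.

For each subset $S$ of $T$ that contains $t_0$, define

$$
w(S)=\Big\|\max_{t\in S}|Z(t)-Z(t_0)|\Big\|_2,\qquad h(S)=(\log\#S)^{1/2}.
$$

The aim is to bound $w(T)$. By (1), replacing a set $S$ by an $r$-net loses at most $cr\,h(S)$. Charge twice that amount for the use of $S$, and make the best choice:

$$
M(r)=\max_S\,\big[\,w(S)-2cr\,h(S)\,\big],\qquad r\ge0 .
$$

Let $S_r$ be any set that achieves the maximum.

**The best subset is small.** Fix $r>0$. Let $N$ be a maximal subset of $S_r$ that contains $t_0$ and has its points pairwise more than $r$ apart. Every $t$ in $S_r$ is then within $r$ of some $t^*$ in $N$, and

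$$
2cr\,\big[h(S_r)-h(N)\big]\ \le\ w(S_r)-w(N)\ \le\ \Big\|\max_{t\in S_r}|Z(t)-Z(t^*)|\Big\|_2\ \le\ cr\,h(S_r). \tag{2}
$$

The first inequality holds because $N$ is a competitor in the definition of $M(r)$. The second is the triangle inequality, and the third is (1). (If $S_r=\{t_0\}$, every term is zero.) Rearranging the two ends of (2) gives

$$
h(S_r)\le 2h(N)\le 2\big(\log D(r,T,\rho)\big)^{1/2}. \tag{3}
$$

**Integration over the price.** As a maximum of finitely many affine functions, $M$ is continuous and piecewise linear. Except at finitely many points its slope is $-2c\,h(S_r)$. Clearly $M(0)=w(T)$. If $r>\delta$ then $N=\{t_0\}$, so the first inequality in (3) forces $S_r=\{t_0\}$ and $M(r)=0$. By continuity $M(\delta)=0$. Hence

$$
w(T)=M(0)-M(\delta)=2c\int_0^\delta h(S_r)\,dr . \tag{4}
$$

Substitution of (3) into (4) completes the proof of the following bound.

### 2.1 Theorem

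*Let $Z$ be a process on a finite pseudometric space $(T,\rho)$, with each $Z(s)-Z(t)$ sub-Gaussian with scale $\rho(s,t)$. For $t_0$ in $T$ and $\delta=\max_t\rho(t,t_0)$,*

$$
\Big\|\max_{t\in T}|Z(t)-Z(t_0)|\Big\|_2\le 4\sqrt6\int_0^\delta\big(\log D(r,T,\rho)\big)^{1/2}\,dr. \qquad\square
$$

The same bound holds for infinite $T$ if $Z$ has $\rho$-continuous sample paths. Indeed, when the integral is finite, $T$ is totally bounded, and one can let finite sets increase to a countable dense subset. For centered Gaussian processes this gives Theorems 3.2 and 3.3 of Pollard (1989), with $K=4\sqrt6$. Only the finite case is needed below.

## 3. THE EMPIRICAL PROCESS

Let $\xi_1,\dots,\xi_n$ be independent observations from a distribution $P$. Write $P_n$ for their empirical measure, and put $\nu_n=n^{1/2}(P_n-P)$. Let $\mathscr F$ be a class of $P$-integrable functions with a real-valued measurable envelope $F$, so that $|f|\le F$ for all $f$ in $\mathscr F$. Write $D_2(r,\mathscr F,Q)$ for the largest number of members of $\mathscr F$ that are pairwise more than $r$ apart in $\mathscr L^2(Q)$. The hypothesis on the class is the one from Pollard's Definition 4.1.

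### 3.1 Definition

The class $\mathscr F$ is *manageable* for $F$, with *capacity bound* $D$, if $D$ is a nonincreasing function on $(0,1]$ such that

(i) $\int_0^1(\log D(u))^{1/2}\,du<\infty$;

(ii) $D_2\big(u(QF^2)^{1/2},\mathscr F,Q\big)\le D(u)$ for $0<u\le1$ and every finitely supported measure $Q$. $\square$

Put $D(u)=D(1)$ for $u>1$, so that (ii) holds for all $u>0$. Define

$$
J(x)=20\int_0^{\sqrt x}\big(\log D(u)\big)^{1/2}\,du. \tag{5}
$$

This function is finite, continuous and nondecreasing, and $J(0)=0$. (Replacing $D$ by $\max(D,2)$ makes it strictly increasing.)

Suppose $\mathscr F$ is manageable. Fix $f_0$ in $\mathscr F$ and $p$ in $[1,2]$, and put $\Delta_n^2=\sup_{\mathscr F}P_n(f-f_0)^2$. The function $f_0$ contributes $\|\nu_nf_0\|_p\le(Pf_0^2)^{1/2}$, so it remains to treat the differences $g=f-f_0$.

Take a second sample $\xi_1',\dots,\xi_n'$ from $P$ and fair random signs $\sigma_1,\dots,\sigma_n$, with all the variables independent. Define $Z(f)=n^{-1/2}\sum_i\sigma_if(\xi_i)$. Then

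$$
\begin{aligned}
\Big\|\sup_g|\nu_ng|\Big\|_p
&\le\Big\|\sup_g\Big|n^{-1/2}\sum_i\big[g(\xi_i)-g(\xi_i')\big]\Big|\,\Big\|_p\\
&=\Big\|\sup_g\Big|n^{-1/2}\sum_i\sigma_i\big[g(\xi_i)-g(\xi_i')\big]\Big|\,\Big\|_p\\
&\le2\,\Big\|\sup_{\mathscr F}|Z(f)-Z(f_0)|\Big\|_p .
\end{aligned} \tag{6}
$$

The first line is Jensen's inequality for the average over the second sample. The second holds because exchanging $\xi_i$ with $\xi_i'$, for any fixed set of indices, preserves the joint distribution. The third is the triangle inequality.

Now hold the $\xi_i$ fixed, and write $\mathbb P_\sigma$ for the average over the signs. Because $\cosh x\le e^{x^2/2}$, the increments of $Z$ are sub-Gaussian with scale equal to the $\mathscr L^2(P_n)$ distance. There are only $2^n$ sign patterns, so the last supremum in (6) can be approximated for all of them at once by the maximum over a finite subclass containing $f_0$. Theorem 2.1 therefore gives

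$$
\begin{aligned}
\Big(\mathbb P_\sigma\sup_{\mathscr F}|Z(f)-Z(f_0)|^2\Big)^{1/2}
&\le4\sqrt6\int_0^{\Delta_n}\big(\log D_2(r,\mathscr F,P_n)\big)^{1/2}\,dr\\
&\le\tfrac12\,(P_nF^2)^{1/2}\,J\big(\Delta_n^2/P_nF^2\big).
\end{aligned} \tag{7}
$$

The second line uses the substitution $r=u(P_nF^2)^{1/2}$, condition (ii) with $Q=P_n$, and $4\sqrt6<10$. If $P_nF^2=0$ then $Z$ vanishes, and the last expression is to be read as zero.

Since $p\le2$, the right side of (7) also bounds the $\mathscr L^p(\mathbb P_\sigma)$ norm of the supremum. Take $\mathscr L^p$ norms over the $\xi_i$, insert the result in (6), and add the contribution from $f_0$. This proves the main theorem.

### 3.2 Theorem

*Let $\mathscr F$ be manageable for the envelope $F$, and let $J$ be defined from its capacity bound by (5). For every $n$, every $f_0$ in $\mathscr F$ and every $p$ in $[1,2]$,*

$$
\Big\|\sup_{\mathscr F}|\nu_nf|\Big\|_p\le(Pf_0^2)^{1/2}+\Big\|(P_nF^2)^{1/2}\,J\Big(\sup_{\mathscr F}P_n(f-f_0)^2\big/P_nF^2\Big)\Big\|_p. \qquad\square
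$$

The cases $p=1$ and $p=2$ are assertions (i) and (ii) of Pollard's Theorem 4.2. His Corollary 4.3 follows because $Pf_0^2\le PF^2$ and the argument of $J$ is at most $4$.

### 3.3 Corollary

*For a manageable class with envelope $F$, and for every $n$,*

$$
\mathbb P\sup_{\mathscr F}|\nu_nf|^2\le C\,PF^2,\qquad C=\big(1+J(4)\big)^2. \qquad\square
$$

## 4. SHRINKING CLASSES

The asymptotic examples in Pollard (1989) use the inequality through his Theorem 4.4. That result can be deduced without his stability properties for products and maxima of manageable classes.

### 4.1 Theorem

*Let $\mathscr F$ be manageable for an envelope with $PF^2<\infty$. Suppose that the subclasses $\mathscr F(n)$ each contain the zero function, and that $\sup_{\mathscr F(n)}P|f|\to0$. Then*

$$
\mathbb P\sup_{\mathscr F(n)}|\nu_nf|^2\to0 .
$$

PROOF. Put $a_n=P_nF^2$ and $b_n=\sup_{\mathscr F(n)}P_nf^2$, so that $b_n\le a_n$. Each $\mathscr F(n)$ inherits the capacity bound of $\mathscr F$. Fix $\eta$ in $(0,1]$, apply Theorem 3.2 with $f_0=0$ and $p=2$, and split according to whether $b_n\le\eta a_n$ or $a_n<b_n/\eta$:

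$$
\mathbb P\sup_{\mathscr F(n)}|\nu_nf|^2\le\mathbb P\big[a_nJ^2(b_n/a_n)\big]\le J^2(\eta)\,PF^2+\eta^{-1}J^2(1)\,\mathbb Pb_n .
$$

Since $J(\eta)\to0$ as $\eta\to0$, it suffices to show that $\mathbb Pb_n\to0$.

Taking absolute values does not increase distances, so the class $\{|f|:f\in\mathscr F(n)\}$ also has capacity bound $D$. For each $K>0$ we have $f^2\le K|f|+F^2\{F>K\}$. Corollary 3.3, applied to the class of absolute values, gives

$$
\mathbb Pb_n\le K\sup_{\mathscr F(n)}P|f|+K\big(C\,PF^2/n\big)^{1/2}+PF^2\{F>K\}.
$$

Let $n$, and then $K$, tend to infinity. $\square$

## 5. REMARKS AND HISTORY

None of the inequalities in this paper is new in form. Theorem 2.1 is the entropy bound that goes back to Dudley (1967), and the results of Sections 3 and 4 are Pollard's. Inequality (1) comes from the convexity argument that Pollard (1989) credits to Pisier (1983). The symmetrization (6) is standard; see Pollard (1981) and Giné and Zinn (1984). Pollard (1989) went on to replace the signs by Gaussian variables, while pointing out that this step can be omitted.

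The simplest earlier proof that I know combines (1) and (6) with dyadic chaining. Versions appear in Pollard (1990) and in van der Vaart and Wellner (1996, Theorem 2.14.1); Boucheron, Lugosi and Massart (2013, Section 13.1) give a compact account of the chaining step. That proof, rather than the longer one of 1989, is the right standard of comparison. Its estimate for a single link survives here as the last two inequalities in (2). The geometric sequence of scales, the links between successive nets, the recursion or telescoping sum, and the comparison of a series with an integral are all gone. In their place stand the definition of $M$, the first inequality in (2), and the identity (4). The sets $S_r$ need not be nested, nor need they approximate $T$, and no net is ever compared with another.

Recovering an expected supremum by integrating over a penalty parameter is not my idea. The closest work is that of Pathak and Zhivotovskiy (2026). They penalize the squared radius of a localized convex set, and express its width as an integral involving the optimal radius. For Gaussian widths of convex sets they also recover Dudley's integral without a generic chaining construction, drawing on Chatterjee's (2014) analysis of least squares and on statistical risk bounds. Zadik (2026, Proposition 2.3) integrates the slope of a maximum of finitely many affine functions, just as in (4). His penalty is a squared distance, and his goal is the lower bound in the majorizing measure theorem. Earlier, van Handel (2018) used a family of penalized minimization problems to supply the approximations for a chaining argument. Finally, the first inequality in (2) is the familiar comparison of a penalized optimizer with a competitor, as used in model selection by Barron, Birgé and Massart (1999).

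The step that I believe to be new is to penalize *subsets* by $(\log\#S)^{1/2}$ and to take the optimal subset's own net as the competitor. With that choice the slope of $M$ is bounded by a constant multiple of Dudley's integrand, at the same value of $r$. No convexity of the index set, Gaussian structure or risk bound is needed.
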